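# Lyapunov Exponents Decide the Consistency of Quasi-Random Langevin and Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain samplers are analyzed with independent random inputs, but their error is often much smaller with inputs from a completely uniformly distributed (CUD) sequence. On continuous state spaces, this replacement has been justified for samplers that contract or couple, which for the Langevin algorithm means a strongly convex potential. We determine what happens without these assumptions. Our main result is that a smooth, nondegenerate sampler with a positive Lyapunov exponent converges to a wrong law for some CUD input, however fast it mixes. We deduce an exact criterion: the joint statistics of states and inputs are always correct if, and only if, a uniform Lyapunov exponent is nonpositive. For the Langevin algorithm with a confining potential and for bivariate Gibbs sampling, the sign of the ordinary exponent decides consistency whenever it is nonzero. In particular, nonconvex Langevin quasi-Monte Carlo is consistent on the real line. In every dimension $d\ge5$ it fails for a target arbitrarily close to a Gaussian, with an error that does not vanish with the step size. On a torus it fails for every nonconstant potential $V$, and may sample $e^{+V}$ instead of $e^{-V}$.

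## 1 Introduction

We call a Markov chain sampler *consistent* if averages along one run converge to expectations under its invariant law. The ergodic theorem guarantees this for independent and identically distributed (i.i.d.) inputs. Markov chain quasi-Monte Carlo gives up that assumption on purpose. It feeds the sampler a deterministic CUD sequence, in which blocks of every length are equidistributed. The gains can be large: Liu (2023) reports that the mean squared error of the Langevin algorithm drops by factors between 2 and 500.

On finite state spaces, CUD inputs preserve consistency (Chentsov, 1967; Owen & Tribble, 2005). On continuous spaces, the published guarantees require that two runs with the same inputs merge, through a coupling region or a global contraction (Chen et al., 2011; Liu, 2023). It has remained open to what extent such assumptions are needed. To our knowledge, no necessary condition beyond ergodicity has been published, and the case of nonconvex Langevin sampling is undecided.

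We answer this question for smooth samplers. The obstruction is *anticipation*. The CUD property makes each input asymptotically independent of the previous inputs, but not necessarily of the current state. A sampler that amplifies small perturbations can keep information on its future inputs in the fine digits of its state. We prove that a positive Lyapunov exponent always allows this to bias the output, and that anticipation is impossible if no trajectory expands exponentially.

The resulting criterion does not follow from fast mixing. We give an inconsistent Gibbs sampler whose distance to equilibrium halves at every step under i.i.d. inputs. In the other direction, Langevin sampling of a confining one-dimensional potential is consistent no matter how deep its wells are.

Section 2 fixes the setting. Section 3 reduces consistency to a property of stationary solutions (Proposition 3.2) and treats the torus. Section 4 contains the general results, Theorems 4.1–4.3, and their applications to Langevin and Gibbs sampling, Theorems 4.4–4.6. Proofs are in Appendix A. They use a tracking inequality from Appendix B and a stability property of the exponent from Appendix C. Throughout, "inconsistent" means that *some* CUD input fails, not that all of them do.

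### 1.1 Related work

**Markov chain quasi-Monte Carlo.** Chen et al. (2011) prove consistency if the update has a coupling region. They also prove it if the logarithm of its global Lipschitz constant has negative mean and the input satisfies a discrepancy condition in growing dimension. Their paper is still the reference for continuous spaces in the survey of Owen (2026). Schwedes & Calderhead (2018) extend the approach to multiple proposals. Dick & Rudolf (2014) and Dick et al. (2016) show that good input sequences exist for large classes of chains, which does not tell whether every CUD sequence is good. Hofmann & Mathé (1997) use CUD inputs in weak schemes for stochastic differential equations. Liu (2023) obtains error bounds for strongly convex potentials and studies a double well numerically. Theorem 4.4 proves consistency for that potential.

**Random dynamical systems.** Several of our tools come from this field. Anticipating invariant measures and their construction by time reversal are classical (Arnold, 1998). Proposition 3.4 adapts the semi-uniform ergodic theorem (Cao, 2006) and the entropy inequalities of Ledrappier (1986) and Crauel (1993). Theorem 4.3 follows the synchronization argument of Flandoli et al. (2017). Appendix B uses the reparametrizations of Yomdin (1987) in the manner of Burguet (2020), and Appendix C uses an idea of Furstenberg & Kifer (1983). The condition $d\ge5$ comes from the instability of isotropic gradient flows above dimension four (Le Jan, 1985; Baxendale & Harris, 1986).

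The main new step is the passage from a positive exponent to a wrong limit law. Its reweighting construction resembles posterior matching (Shayevitz & Feder, 2011).

## 2 Preliminaries and notations

We write $\mu f=\int f\,d\mu$, $u_{1:n}=(u_1,\dots,u_n)$, and $\leadsto$ for weak convergence. Entropy and mutual information are denoted by $H$ and $I$, and Lebesgue measure by $\mathrm{Leb}$.

### 2.1 Samplers and drivers

Let $\mathcal X$ be a closed subset of a Euclidean space, $\mathcal U$ a Polish space, and $\nu$ a probability measure on $\mathcal U$ with full support. A *sampler* is a continuous map $\varphi:\mathcal X\times\mathcal U\to\mathcal X$ with two properties. First, the kernel $Pf(x)=\int f(\varphi(x,u))\,\nu(du)$ has a unique invariant law $\pi$. Second,
$$|\varphi(x,u)|\le\rho|x|+b(u)\tag{1}$$
for some $\rho\in[0,1)$ and some continuous, $\nu$-integrable $b\ge0$. If $\mathcal X$ is compact, we take $\rho=0$ and $b=\max_{\mathcal X}|x|$.

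We set $\varphi_u=\varphi(\cdot,u)$ and $\varphi_{u_{1:n}}=\varphi_{u_n}\circ\dots\circ\varphi_{u_1}$. The *run* from $x_0$ is the sequence $x_t=\varphi_{u_{1:t}}(x_0)$.

**Definition 2.1.** A sequence $(u_t)_{t\ge1}$ is *CUD* if $n^{-1}\sum_{t<n}\delta_{u_{t+1:t+k}}\leadsto\nu^k$ for every $k$. It is a *driver* if, in addition, $\sup_n n^{-1}\sum_{t\le n}b(u_t)<\infty$.

For the uniform law on a cube, this is the usual CUD property of the scalar sequence (see Chen et al., 2011, Section 2.3). Gaussian inputs are obtained by applying the normal quantile function. The extra bound is automatic if $\mathcal X$ is compact. On $\mathbb R^d$ it excludes a trivial failure, namely huge inputs at a set of times of density zero.

**Definition 2.2.** A sampler is *consistent* if $n^{-1}\sum_{t<n}\delta_{x_t}\leadsto\pi$ for every driver and every $x_0$. It is *fully consistent* if, for every driver, every $x_0$ and every $k$,
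$$n^{-1}\sum_{t<n}\delta_{(x_t,u_{t+1:t+k})}\leadsto\pi\otimes\nu^k.$$

The first notion is that of Chen et al. (2011). The second also covers functions of several consecutive states.

### 2.2 Smoothness and Lyapunov exponents

**Definition 2.3.** A sampler is *smooth* if the following hold:

1. $\mathcal X\subset\mathbb R^d$ is convex with nonempty interior.
2. Each $\varphi_u$ is $C^\infty$ up to the boundary, its derivatives of each order $s\ge1$ are bounded uniformly in $(x,u)$, and $A(x,u)=D\varphi_u(x)$ is continuous.
3. $P(x,\cdot)$ has a Lebesgue density that is positive on $\mathcal X$ and bounded uniformly in $x$.

A smooth sampler is *nondegenerate* if $A$ is a.e. invertible and $(\log\|A^{-1}\|-M)_+$ is $\mathrm{Leb}\otimes\nu$-integrable for some $M$. It is *collapsible* if every compact subset of $\mathcal X$ is mapped to a set of arbitrarily small diameter by some $\varphi_{u_{1:m}}$.

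For a smooth sampler, $\pi$ has a positive bounded density, and we fix $L\ge2$ with $\|A\|\le L$. Let $(U_t)_{t\in\mathbb Z}$ be i.i.d. with law $\nu$ and set
$$\mathcal K_t=\Big\{x\in\mathcal X:|x|\le\sum_{k\ge0}\rho^kb(U_{t-k})\Big\}.$$
By (1), these sets are almost surely (a.s.) nonempty and compact, and $\varphi_{U_{t+1}}(\mathcal K_t)\subset\mathcal K_{t+1}$. Let $X_0\sim\pi$ be independent of $U_1,U_2,\dots$ The *Lyapunov exponent* and the *uniform Lyapunov exponent* are
$$\lambda=\lim_n\frac1n\log\|D\varphi_{U_{1:n}}(X_0)\|,\qquad\Lambda=\lim_n\frac1n\log\sup_{x\in\mathcal K_0}\|D\varphi_{U_{1:n}}(x)\|.$$
By Kingman's theorem, both limits exist a.s. and are constants in $[-\infty,\log L]$. If $\mathcal X$ is compact, then $\mathcal K_0=\mathcal X$ and $\Lambda$ is the growth rate of the Lipschitz constant. The contraction condition of Chen et al. (2011) implies $\Lambda<0$.

### 2.3 The Langevin algorithm

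Let $V$ be a smooth function on $\mathbb R^d$ or on the flat torus $\mathbb T^d$, which we regard as a compact subset of $\mathbb R^{2d}$. The Langevin algorithm is
$$\varphi(x,u)=G(x)+\sqrt{2h}\,u,\qquad G=\mathrm{id}-h\nabla V,\qquad\nu=\mathcal N(0,\mathrm{Id}).$$
We always assume $0<h<1/\sup\|\nabla^2V\|$, so that $G$ is a diffeomorphism. Consistency refers to the invariant law $\pi_h$ of this chain. The target $\pi_0\propto e^{-V}$ is the invariant law of the diffusion with generator $\mathcal A=\Delta-\nabla V\cdot\nabla$.

## 3 Stationary solutions

This section describes the possible limits of a run.

### 3.1 Definition and first properties

Let $\Omega=\mathcal X\times\mathcal U^{\mathbb N}$, with coordinates $X_0,U_1,U_2,\dots$ Define $X_t=\varphi_{U_{1:t}}(X_0)$, $J_t=D\varphi_{U_{1:t}}(X_0)$, and
$$\Theta(x,u_1,u_2,\dots)=(\varphi(x,u_1),u_2,\dots).$$

**Definition 3.1.** A *stationary solution* is a $\Theta$-invariant law on $\Omega$ under which the $U_t$ are i.i.d. with law $\nu$. The solution $\pi\otimes\nu^{\mathbb N}$ is *causal*, and any other is *anticipating*.

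We extend solutions to stationary processes $(X_t,U_t)_{t\in\mathbb Z}$ and write $\mathcal F_t=\sigma(X_s,U_s:s\le t)$.

**Proposition 3.2.** *A sampler is consistent if, and only if, $X_0\sim\pi$ under every stationary solution. It is fully consistent if, and only if, it has no anticipating solution.*

*Remark 3.3.* The proof shows that, for an inconsistent sampler, $\nu^{\mathbb N}$-almost every sequence is a driver that gives a wrong limit from some starting point. For Langevin and Gibbs sampling, $\varphi(x_0,\cdot)$ is onto, so one prepended input leads there from any prescribed $x_0$. Consistency therefore cannot be restored by requiring further properties that i.i.d. sequences have a.s. and that one additional term does not affect.

**Proposition 3.4.** *For a smooth sampler and a stationary solution $Q$, let $\chi(Q)=\lim_m m^{-1}\mathbb E_Q\log^+\|J_m\|$. Then:*

*(i) $\max_Q\chi(Q)=\max(\Lambda,0)$;*

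*(ii) under $Q$, we have $I(U_1;\mathcal F_0)\le d\,\chi(Q)$.*

### 3.2 An example on the torus

On a torus, an anticipating solution is obtained by running the algorithm backwards in time.

**Theorem 3.5.** *Let $V$ be smooth and nonconstant on $\mathbb T^d$. For every step size and every $x_0$, there is a driver for which the empirical measures of the Langevin run converge to a law $\pi_h^-\ne\pi_h$. As $h\to0$, $\pi_h^-$ converges weakly to the law with density proportional to $e^{+V}$.*

*Remark 3.6.* Here no input sequence, however low its discrepancy, is accurate uniformly in $x_0$. Indeed, $\det D\varphi_{u_{1:n}}$ has mean one over the torus. So for each $n$, some run has $\sum_{t<n}\log\det DG(x_t)\ge0$, which gives $n^{-1}\sum_{t<n}\Delta V(x_t)\le Ch$ with $C$ depending only on $V$. The correct value is $\pi_0(\Delta V)=\pi_0(|\nabla V|^2)>0$.

## 4 Consistency of smooth samplers

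Time reversal is not available for Gibbs samplers, whose updates need not be injective. It also fails for confining potentials on $\mathbb R^d$, where backward runs escape to infinity. The results below cover both cases.

### 4.1 The general criterion

**Theorem 4.1.** *A smooth, nondegenerate sampler with $\lambda>0$ is not consistent.*

The proof hides the starting point from an observer who sees only the inputs. Each input is drawn with a bias that depends on the hidden state and averages to zero under the observer's posterior. The inputs are then exactly i.i.d., yet the time average of a suitable test function is shifted by a multiple of a posterior variance. Consistency forces this variance to vanish on average. The observer could then track an expanding orbit while learning almost nothing about its starting point, and we show that this is impossible.

Combining Theorem 4.1 with Proposition 3.4 gives the exact criterion.

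**Theorem 4.2.** *A smooth, nondegenerate sampler is fully consistent if, and only if, $\Lambda\le0$.*

For collapsible samplers, the positive conclusion can also be read from $\lambda$, which is easier to compute.

**Theorem 4.3.** *A smooth, collapsible sampler with $\lambda<0$ is fully consistent.*

### 4.2 Langevin quasi-Monte Carlo

We call $V\in C^\infty(\mathbb R^d)$ *confining* if its derivatives of each order $s\ge2$ are bounded and $\nabla^2V\succeq a\,\mathrm{Id}$ outside a ball, for some $a>0$.

**Theorem 4.4.** *For a confining potential, the Langevin algorithm is fully consistent if $\lambda<0$, and it is not consistent if $\lambda>0$. If $d=1$, then $\lambda<0$.*

This covers the double well $V(x)=x^2/4-\frac12\log(1+x^2)$ of Liu (2023). In higher dimension the second case occurs, and its error dominates the discretization error. With $d_{\rm BL}$ the bounded Lipschitz distance, set
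$$\mathrm{err}(h)=\sup_{\text{drivers},\,x_0}\ \limsup_n\ d_{\rm BL}\Big(\frac1n\sum_{t<n}\delta_{x_t},\ \pi_0\Big).$$

**Theorem 4.5.** *For every $d\ge5$, there is a confining potential on $\mathbb R^d$ such that $\lambda>0$ for all small $h$, and*
$$\liminf_{h\to0}\mathrm{err}(h)>0.$$
*It can be chosen to differ from a quadratic by a compactly supported function of arbitrarily small supremum norm.*

### 4.3 Gibbs sampling

Let $p$ be a positive $C^\infty$ density on $[0,1]^2$. Let $F_1(x,y)$ be the conditional distribution function of $y$ given $x$, and $F_2(x,y)$ that of $x$ given $y$. The Gibbs sampler by inversion takes a uniform input $(u,u')\in[0,1]^2$ and maps $x$ to $x'$, where $F_1(x,y)=u$ and $F_2(x',y)=u'$.

**Theorem 4.6.** *The exponent of this sampler is*
$$\lambda=\iint\log\left|\frac{\partial_xF_1\,\partial_yF_2}{\partial_yF_1\,\partial_xF_2}\right|p\,dx\,dy.$$
*It is fully consistent if $\lambda<0$, and it is not consistent if $\lambda>0$. The latter holds for*
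$$p(x,y)=1+\tfrac14\big[\cos(2\pi Nx)\cos(2\pi y)+\cos(2\pi x)\cos(2\pi Ny)\big],\qquad N=100.$$

In this example the transition density is at least $1/2$. With i.i.d. inputs, the chain is thus within $2^{-n}$ of equilibrium in total variation after $n$ steps.

## 5 Conclusion and outlook

Equidistribution of the inputs suffices for the full consistency of a smooth, nondegenerate sampler exactly when its uniform exponent is nonpositive. For the Langevin and Gibbs samplers of Section 4, the ordinary exponent gives a practical test, since it can be estimated from one run with random inputs.

Three questions remain. We do not decide ordinary consistency of these two samplers when $\lambda=0$. We do not know whether a confining potential can have $\lambda>0$ in dimensions two to four. Finally, a particular or randomly shifted CUD construction may still work from a given starting point when $\lambda>0$. By Remark 3.3, a proof would have to use more than the asymptotic properties it shares with i.i.d. sequences.

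## A Proofs

We use two standard facts.

**(F1)** Let $Q_n$ be laws on $\Omega$ and $\bar Q_n=n^{-1}\sum_{t<n}Q_n\circ\Theta^{-t}$. Suppose that, under $\bar Q_n$, the laws of $X_0$ are tight and those of the input sequence converge to $\nu^{\mathbb N}$. Then $(\bar Q_n)$ is tight and its limit points are stationary solutions. This is the Krylov–Bogolyubov argument: $\Theta$ is continuous, and $\bar Q_n\circ\Theta^{-1}-\bar Q_n$ has total variation at most $2/n$.

**(F2)** Let $P_h$ be kernels with tight invariant laws, and let $\nabla V$ be Lipschitz. Suppose that $(P_hf-f)/h\to\mathcal Af$ uniformly as $h\to0$, for every $f\in C_c^\infty$. Then the invariant laws converge weakly to $\pi_0$. Indeed, a limit point annihilates every $\mathcal Af$. By Echeverría's theorem (Ethier & Kurtz, 1986, Theorem 4.9.17), it is invariant for the diffusion, whose invariant law is unique.

### A.1 Proofs for Section 3

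*Proof of Proposition 3.2.* For a driver, (1) gives $(1-\rho)\sum_{t\le n}|x_t|\le|x_0|+\sum_{t\le n}b(u_t)$. Hence (F1) applies with $Q_n$ the point mass at $(x_0,u_1,u_2,\dots)$. This proves both sufficiency statements.

Conversely, since $\nu^{\mathbb N}$ is ergodic, almost every ergodic component of a stationary solution is a stationary solution. It suffices to consider an ergodic one, $Q$. By Birkhoff's theorem, for $Q$-almost every $\omega$ the inputs form a driver and $n^{-1}\sum_{t<n}\delta_{\Theta^t\omega}\leadsto Q$. Consistency thus forces $X_0\sim\pi$, and full consistency forces $Q=\pi\otimes\nu^{\mathbb N}$. ∎

*Proof of Proposition 3.4.* Under a stationary solution, $\rho^n|X_{-n}|\to0$ in probability. Iterating (1) gives $X_0\in\mathcal K_0$ a.s., and in particular $\mathbb E|X_0|<\infty$.

(i) Since $X_0\in\mathcal K_0$, bounded convergence gives $\chi(Q)\le\max(\Lambda,0)$. For the converse, choose measurably a maximizer $Z_n\in\mathcal K_0$ of $\|D\varphi_{U_{1:n}}\|$, and let $Q_n$ be the law of $(Z_n,U_1,U_2,\dots)$. The run from $Z_n$ stays in the sets $\mathcal K_t$, so (F1) provides a limit point $Q$.

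The functions $S_m=\log^+\|J_m\|$ are bounded, continuous and subadditive along $\Theta$. Cutting time into blocks of length $m$ and averaging over the $m$ offsets yields
$$S_n\le\frac1m\sum_{t<n}S_m\circ\Theta^t+2m\log L.$$
We integrate against $Q_n$, divide by $n$, and pass to the limit. This gives $\max(\Lambda,0)\le m^{-1}\mathbb E_QS_m$ for every $m$.

(ii) Fix $m$ and $j$. Let $\zeta_k$ be the dyadic cube of side $2^{-j}$ that contains $X_{km}$, and let $W_k=U_{km-m+1:km}$. Since $\mathbb E|X_0|<\infty$, we have $H(\zeta_0)<\infty$. Let $R_j$ be the supremum of $\|D\varphi_{W_1}\|$ over the convex set $\zeta_0\cap\mathcal X$. The image of this set meets at most $(2+\sqrt dR_j)^d$ cubes, so
$$H(\zeta_1\mid\zeta_0,W_1)\le c_j:=d\,\mathbb E\log(2+\sqrt dR_j).$$

Put $i_k=I(W_k;\zeta_{0:k-1},W_{1:k-1})$. Since $W_k$ is independent of $W_{1:k-1}$, the chain rule gives
$$H(\zeta_{0:k}\mid W_{1:k})\le H(\zeta_{0:k-1}\mid W_{1:k-1})-i_k+c_j.$$
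Thus $\sum_{k\le n}i_k\le H(\zeta_0)+nc_j$. By stationarity, $i_k=I(W_1;\zeta_{1-k:0},W_{2-k:0})$ is nondecreasing, so $i_k\le c_j$ for all $k$.

Mutual information is continuous along increasing $\sigma$-fields. Letting $k\to\infty$ and then $j\to\infty$, we obtain
$$I(U_{1:m};\mathcal F_0)\le d\,\mathbb E\log(2+\sqrt d\|J_m\|).$$
Finally, $\mathcal F_{t-1}$ is generated by $\mathcal F_0$ and $U_{1:t-1}$, and the inputs are independent. The left-hand side therefore equals $\sum_{t\le m}I(U_t;\mathcal F_{t-1})=m\,I(U_1;\mathcal F_0)$. Divide by $m$ and let $m\to\infty$. ∎

*Proof of Theorem 3.5.* The recursion $X_{t-1}=G^{-1}(X_t-\sqrt{2h}\,U_t)$ defines a Markov chain in reversed time, with a positive continuous transition density. Let $\pi_h^-$ be its invariant law. Its two-sided stationary version is ergodic, has i.i.d. inputs, and satisfies $X_t=\varphi(X_{t-1},U_t)$. It is thus an ergodic stationary solution, and the driver is obtained as in Remark 3.3. Since $G^{-1}=\mathrm{id}+h\nabla V+O(h^2)$, (F2) applied to $-V$ gives the limit as $h\to0$.

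Suppose that $\pi_h^-=\pi_h$, and let $\mathcal N_h$ be the law of $\sqrt{2h}\,U_1$ on the torus. The two invariance equations read $G_\#\pi_h=\pi_h*\mathcal N_h$ and $\pi_h=(G_\#\pi_h)*\mathcal N_h$. Hence $\pi_h=\pi_h*\mathcal N_h*\mathcal N_h$, and taking Fourier coefficients shows that $\pi_h$ is uniform. Then $G$ preserves volume. The inequality of arithmetic and geometric means gives $1=(\det DG)^{1/d}\le1-h\Delta V/d$. So $\Delta V\le0$ on the whole torus and $V$ is constant, a contradiction. ∎

### A.2 Proofs for Section 4.1

Let the sampler be smooth, and let $\mu_0$ be the uniform law on a cube in $\mathcal X$. For a continuous $f:\mathcal X\to[0,1]$, define the continuous functions
$$g(x,u)=f(\varphi(x,u))-Pf(x),\qquad q(x,x')=\int\big(g(x,u)-g(x',u)\big)^2\nu(du).$$

**Lemma A.1.** *There is a joint law for $X_0\sim\mu_0$, inputs $(U_t)$ and auxiliary states $(X_t')$ with the following properties.*

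*(i) The $U_t$ are i.i.d. with law $\nu$, and $X_t'$ has the law of $X_t$.*

*(ii) Given $(X_0,U_{1:t},X_t')$, the input $U_{t+1}$ has a $\nu$-density $1+\frac14k_t(X_t,\cdot)$, where $k_t$ depends on $U_{1:t}$ and $|k_t|\le2$.*

*(iii) With $v_t=\mathbb E\int k_t(X_t,u)^2\nu(du)$ and $W_n=(U_{1:n},X'_{0:n-1})$,*
$$\mathbb E[f(X_{t+1})-Pf(X_t)]=\frac{v_t}4,\qquad\mathbb E\,q(X_t,X_t')=2v_t,\qquad I(X_0;W_n)\le\frac1{16}\sum_{t<n}v_t.$$

*Proof.* We define densities $D_t(z,u_{1:t})$ recursively, starting from $D_0=1$. Given $u_{1:t}$, let $\mu_t$ be the image of $D_t(z,u_{1:t})\mu_0(dz)$ under $\varphi_{u_{1:t}}$, and set
$$k_t(x,u)=g(x,u)-\int g(y,u)\mu_t(dy),\qquad D_{t+1}=D_t\cdot\Big(1+\tfrac14k_t\big(\varphi_{u_{1:t}}(z),u_{t+1}\big)\Big).$$
The function $k_t$ has mean zero in $x$ under $\mu_t$, and mean zero in $u$ under $\nu$. By induction,
$$\int D_{t+1}\,\mu_0(dz)=1,\qquad\int D_{t+1}\,\nu(du_{t+1})=D_t.$$
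The second identity shows that the measures $D_t\cdot(\mu_0\otimes\nu^t)$ are the marginals of one law on $\Omega$. The first shows that its inputs are i.i.d., and that $\mu_t$ is the conditional law of $X_t$ given $U_{1:t}$. We draw $X_t'$ from $\mu_t$ using independent auxiliary randomness. This gives (i) and (ii).

Conditioning on $U_{1:t}$ gives $v_t=\mathbb E\int\mathrm{Var}_{\mu_t}\big(g(\cdot,u)\big)\nu(du)$, and hence the formula for $q$. Likewise,
$$\mathbb E\,g(X_t,U_{t+1})=\tfrac14\,\mathbb E\iint g\,k_t\,d\mu_t\,d\nu=v_t/4.$$
Finally, the auxiliary states add no information on $X_0$, so
$$I(X_0;W_n)=\mathbb E\log D_n\le\tfrac14\sum_{t<n}\mathbb E\,k_t(X_t,U_{t+1})=\tfrac1{16}\sum_{t<n}v_t.\qquad∎$$

**Lemma A.2.** *One can choose $f$ such that $q(x,x')=0$ implies $\varphi(x,\cdot)=\varphi(x',\cdot)$.*

*Proof.* Enumerate as $(\tau_k)_{k\ge1}$ the functions $y\mapsto(s-|y-c|)_+$ with $c\in\mathbb Q^d$ and $s\in\mathbb Q\cap(0,1)$. Let $f=\sum_k2^{-k}a_k\tau_k$, where the $a_k$ are independent and uniform on $[0,1]$. Then $f$ is 1-Lipschitz with values in $[0,1]$. We show that it a.s. has the required property.

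Suppose that $\varphi(x,\cdot)\ne\varphi(x',\cdot)$. These two maps send some nonempty open $O\subset\mathcal U$ into disjoint balls. The set $\varphi(x,O)$ is infinite because $P(x,\cdot)$ has no atoms. Pick $u_0,\dots,u_{2d+1}\in O$ with distinct images under $\varphi(x,\cdot)$. For each $i\ge1$, pick $\tau_{k_i}$ that is positive at $\varphi(x,u_i)$ and whose support avoids all $\varphi(x,u_l)$ with $l\ne i$ and all $\varphi(x',u_l)$. These properties persist for $(z,z')$ in a compact neighborhood of $(x,x')$.

If $q(z,z')=0$, then $f(\varphi(z,\cdot))-f(\varphi(z',\cdot))$ is constant. Fix all coefficients other than the $a_{k_i}$. Equating the values at $u_i$ and $u_0$ expresses $a_{k_i}$ as a Lipschitz function of $(z,z')$. So $(a_{k_i})_i\in\mathbb R^{2d+1}$ lies in a Lipschitz image of a subset of $\mathbb R^{2d}$, which is a null set. Hence a.s. $q$ has no zero in the neighborhood. Countably many such neighborhoods cover all pairs under consideration. ∎

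*Proof of Theorem 4.1.* Suppose that the sampler is consistent. Take $f$ from Lemma A.2 and the law from Lemma A.1. The inputs are i.i.d., so they a.s. form a driver, and (1) gives $C_0:=\sup_t\mathbb E|X_t|<\infty$. By consistency,
$$\frac1n\sum_{t<n}[f(X_{t+1})-Pf(X_t)]\to\pi f-\pi Pf=0\quad\text{a.s.}$$
Taking expectations yields
$$\frac1n\sum_{t<n}v_t\to0.\tag{2}$$
In particular, $I(X_0;W_n)=o(n)$.

Let $\delta$ be given by Lemma B.2 for $\alpha=\lambda/2$, and set $y_{t+1}=\varphi(X_t',U_{t+1})$. The function
$$r(x,x')=\nu\{u:|\varphi(x,u)-\varphi(x',u)|\ge\delta\}$$
is upper semicontinuous and vanishes wherever $q$ does. By compactness, for all $\varepsilon,R>0$ there is a $C$ such that $r\le\varepsilon+Cq$ whenever $|x|,|x'|\le R$. Lemma A.1 then gives
$$\mathbb P(|X_{t+1}-y_{t+1}|>\delta)\le\tfrac32\mathbb E\,r(X_t,X_t')\le\tfrac32\big(\varepsilon+2Cv_t+2C_0/R\big).$$
By (2), and since $\varepsilon$ and $R$ are arbitrary, these probabilities tend to zero on average.

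Lemma B.2 now yields $\limsup_nn^{-1}\mathbb E\log^+\|J_n\|\le\lambda/2$. On the other hand, (2) and Lemma C.2 yield $\liminf_nn^{-1}\mathbb E\log\|J_n\|\ge\lambda$. This is a contradiction. ∎

*Proof of Theorem 4.2.* If $\Lambda\le0$, Proposition 3.4 shows that $U_{t+1}$ is independent of $\mathcal F_t$ under every stationary solution. Then $X_0$ is independent of $U_1,U_2,\dots$ and its law is invariant, so the solution is causal. Proposition 3.2 gives full consistency.

Conversely, full consistency leaves only the causal solution. Proposition 3.4(i) then gives $\max(\Lambda,0)=\max(\lambda,0)$, which is zero by Theorem 4.1. ∎

*Proof of Theorem 4.3.* Say that a set *shrinks* if the diameter of its image under $\varphi_{U_{1:n}}$ tends to zero. Consider first the causal solution, and choose $m$ with $\mathbb E\log\|J_m\|<0$. Let $S$ be the supremum of $\|D\varphi_{U_{1:m}}\|$ on the $\delta$-ball of $\mathcal X$ around $X_0$. By monotone convergence, $\mathbb E\log S<0$ for small $\delta$.

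By Birkhoff's theorem, the products $\prod_{k<n}S\circ\Theta^{km}$ tend to zero with positive probability. On this event they are bounded by some finite $C\ge1$, and by induction the ball of radius $\delta/C$ around $X_0$ shrinks. Hence there are $r>0$ and a set of positive Lebesgue measure of centers whose $r$-balls shrink with positive probability. Every point reaches such a center in one step with positive probability. So every set of diameter less than $r/L$ shrinks with positive probability.

The set $\mathcal K_0$ is independent of $U_1,U_2,\dots$ By collapsibility, continuity and the full support of $\nu$, it too shrinks with positive probability. Now let
$$\mathcal K_t^\infty=\bigcap_{n\ge1}\varphi_{U_{t-n+1:t}}(\mathcal K_{t-n}).$$
The diameters of these sets form a stationary ergodic sequence that tends to zero with positive probability, so they vanish a.s. Every stationary solution has $X_t\in\mathcal K_t$ for all $t$, and hence $X_t\in\mathcal K_t^\infty$. Thus $X_t$ is a function of the past inputs, the solution is causal, and Proposition 3.2 concludes. ∎

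### A.3 Proofs for Section 4.2

*Proof of Theorem 4.4.* We have $\|DG\|\le1-ha$ outside a ball and $\|DG\|\le1+Ch$ inside. Integrating along rays gives $|G(x)|\le(1-ha)|x|+Ch$, and hence (1). The sampler is smooth. It is nondegenerate because $(DG)^{-1}$ is bounded. It is collapsible because the inputs can translate the current image of a compact set far from the origin, where $G$ contracts by the factor $1-ha$. Theorems 4.1 and 4.3 therefore apply.

Let $d=1$ and consider the causal solution. The differential entropy of $X_0$ is finite, since its density is bounded and $\mathbb E|X_0|<\infty$. The entropy of $G(X_0)$ equals that of $X_0$ plus $\mathbb E\log G'(X_0)=\lambda$. Adding independent Gaussian noise strictly increases entropy, by the entropy power inequality. Since $X_1$ and $X_0$ have the same law, $\lambda<0$. ∎

*Proof of Theorem 4.5.* **Step 1: an oscillating potential.** By Carathéodory's theorem, there are finitely many unit vectors $k$, distinct up to sign, and weights $c_k^2$ that reproduce the second and fourth moments of the uniform law on the sphere. That is, for every unit vector $e$,
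$$\sum_kc_k^2(k\cdot e)^2=\frac1d,\qquad\sum_kc_k^2(k\cdot e)^4=\frac3{d(d+2)}.$$
Let $V_0(x)=\sum_kc_k\cos(k\cdot x)$ and $\Sigma=-\nabla^2V_0=\sum_kc_k\,kk^\top\cos(k\cdot x)$. For functions of a position $x$ and a tangent vector $w\ne0$, define
$$\mathcal L_V=\Delta_x-\nabla V\cdot\nabla_x-(\nabla^2V\,w)\cdot\nabla_w.$$
Then $\mathcal L_{\varepsilon V_0}=\Delta_x+\varepsilon\mathcal D$, where $\mathcal D=-\nabla V_0\cdot\nabla_x+(\Sigma w)\cdot\nabla_w$.

Write $e=w/|w|$ and $\Psi_1=e\cdot\Sigma e$. We have $\mathcal D\log|w|=\Psi_1=-\Delta_x\Psi_1$ and
$$\mathcal D\Psi_1=-\nabla V_0\cdot\nabla_x\Psi_1+2|\Sigma e|^2-2(e\cdot\Sigma e)^2.$$
This is a finite trigonometric sum in $x$ with constant term
$$\sum_kc_k^2\Big[-\tfrac12(k\cdot e)^2+(k\cdot e)^2-(k\cdot e)^4\Big]=\frac{d-4}{2d(d+2)}=:\gamma>0.$$
So $\Delta_x\Psi_2=\gamma-\mathcal D\Psi_1$ is solved by a finite trigonometric sum $\Psi_2$ whose coefficients are polynomials in $e$. Set $\Psi=\log|w|+\varepsilon\Psi_1+\varepsilon^2\Psi_2$. For any sufficiently small $\varepsilon$, which we now fix,
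$$\mathcal L_{\varepsilon V_0}\Psi=\varepsilon^2\gamma+\varepsilon^3\mathcal D\Psi_2\ge\varepsilon^2\gamma/2.$$

**Step 2: confinement.** Let $\beta\in C_c^\infty(\mathbb R^d;[0,1])$ equal one on the unit ball. For $a\in(0,1]$, set
$$V(x)=\tfrac a2|x|^2+\varepsilon\beta(ax)V_0(x).$$
If $a|x|<1$, then $\mathcal L_V\Psi=\mathcal L_{\varepsilon V_0}\Psi-a\,x\cdot\nabla_x\Psi-a$. Elsewhere, $|\mathcal L_V\Psi|\le Ca|x|$ with $C$ independent of $a$. Hence, with $C_1$ independent of $a$,
$$\mathcal L_V\Psi\ge\ell(x):=\varepsilon^2\gamma/2-a-C_1a|x|\quad\text{everywhere}.$$
Comparison with a Gaussian gives $\pi_0(|x|)\le e^{2\varepsilon\|V_0\|_\infty}\sqrt{d/a}$. We fix $a$ so small that $3c:=\pi_0\ell>0$.

**Step 3: expansion.** Consider the causal solution, for which we put $v_t=0$, or any law from Lemma A.1 with $\mu_0$ uniform on $[0,1]^d$. Since $\nabla V(x)-ax$ is bounded,
$$X_t=(1-ha)^tX_0+\sqrt{2h}\sum_{s=1}^t(1-ha)^{t-s}U_s+O(1).$$
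The inputs are i.i.d., so $\mathbb E|X_t|^2\le C_2$ with $C_2$ independent of $t$, $h$ and $f$. For the causal solution, this follows by letting $t\to\infty$.

Let $w_t=J_tw_0$ for a unit vector $w_0$. When the input has law $\nu$, Taylor's formula shows that the mean increment of $\Psi$ from $(x,w)$ is $h\mathcal L_V\Psi+O(h^2(1+|x|^2))$. Moreover, $w_{t+1}$ does not depend on $U_{t+1}$, and $\Psi$ is Lipschitz in $x$. The increment thus has standard deviation $O(\sqrt h)$ under $\nu$. As $k_t$ is centered in $u$, the Cauchy–Schwarz inequality gives
$$\mathbb E[\Psi(X_{t+1},w_{t+1})-\Psi(X_t,w_t)]\ge h\,\mathbb E\ell(X_t)-Ch^2-C\sqrt{hv_t}.\tag{3}$$
The function $\Psi-\log|w|$ is bounded. Summing (3) for the causal solution therefore gives $\lambda\ge h\,\pi_h\ell-Ch^2$. By (F2) and the moment bound, $\pi_h\ell\to3c$. Hence $\lambda>0$ for small $h$.

**Step 4: the error does not vanish.** Let $M=\lceil1/h\rceil$. By Grönwall's inequality and induction on the order, compositions of at most $M$ Langevin steps have derivatives of each order bounded uniformly in $h$. Let $L$ bound their first derivatives. Let $\delta$ and $K$ be given by Lemma B.2 for this family and $\alpha=c$. Choose $R$ with $2KC_2/R^2\le c$. Apply Lemma A.1 with a function $f\in C_c^\infty(\mathbb R^d;[0,1])$ that equals $\theta|x|^2$ for $|x|\le R+1$, where $\theta>0$. None of $L,\delta,K,R,f$ depends on $h$.

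Suppose that $\mathrm{err}(h)\to0$ along a sequence $h\to0$, to which $o(\cdot)$ now refers. The inputs a.s. form a driver, so
$$\limsup_n\Big|\frac1n\sum_{t<n}\mathbb E\psi(X_t)-\pi_0\psi\Big|=o(1)$$
for every bounded Lipschitz $\psi$. By the moment bound, this also holds for $\psi=\ell$. We have $(Pf-f)/h\to\mathcal Af$ uniformly and $\pi_0\mathcal Af=0$. Lemma A.1(iii) thus gives $\limsup_nn^{-1}\sum_{t<n}v_t=o(h)$. Together with (3), this yields
$$\liminf_n\frac1n\mathbb E\log\|J_{nM}\|\ge3c-o(1),\qquad\limsup_n\frac1nI(X_0;W_{nM})=o(1).$$

Next, $q(x,x')/(2h)\to|\nabla f(x)-\nabla f(x')|^2=4\theta^2|x-x'|^2$ uniformly for $|x|,|x'|\le R$. For small $h$, Markov's inequality gives
$$s_t:=\mathbb P(|X_t-X_t'|>\delta/L)\le2C_2/R^2+Cv_t/h.$$
In the block $(k-1)M\le t<kM$, choose the time $t$ with the smallest $s_t$, and set $y_k=\varphi_{U_{t+1:kM}}(X_t')$. Then $\mathbb P(|X_{kM}-y_k|>\delta)$ is at most the average of $s_t$ over that block. Lemma B.2, applied to $n$ blocks with $n\to\infty$, gives $3c-o(1)\le2c+o(1)$. This is a contradiction. ∎

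### A.4 Proofs for Section 4.3

*Proof of Theorem 4.6.* By the implicit function theorem and the positivity of $p$, the sampler is smooth on $[0,1]$. It is collapsible because $u'=0$ sends every state to $0$. Its derivative is the product of $-\partial_xF_1/\partial_yF_1$ at $(x,y)$ and $-\partial_yF_2/\partial_xF_2$ at $(x',y)$. Both pairs have density $p$ under the causal solution, which gives the formula for $\lambda$.

If $\lambda>0$, then $\log|A|$, being bounded above, is $\pi\otimes\nu$-integrable. The density of $\pi$ is bounded below, so the sampler is nondegenerate. Theorems 4.1 and 4.3 give the two conclusions.

In the example, $p$ is symmetric, has uniform marginals, and takes values in $[1/2,3/2]$. With $s_k(x)=\sin(2\pi kx)$, we have $\partial_yF_1=p$ and $\partial_xF_1=-NT/4$, where
$$T=s_N(x)s_1(y)+N^{-2}s_1(x)s_N(y).$$
For fixed $y$, $T$ is a Laurent polynomial in $e^{2\pi ix}$ whose leading coefficient has modulus $|s_1(y)|/2$. Jensen's formula gives
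$$\iint\log|T|\,dx\,dy\ge\int\log(|s_1(y)|/2)\,dy=-2\log2.$$
Since $\log(|T|/2)\le0$ and $p\le3/2$, it follows that $\iint p\log|T|\ge\log2-\frac92\log2$. By symmetry,
$$\frac\lambda2\ge\log\frac N4-\frac72\log2-\log\frac32\ge\log\frac N{68}>0.\qquad∎$$

## B Tracking an expanding orbit

Let $\mathcal G$ be a family of smooth self-maps of $\mathcal X$ whose derivatives of each order $s\ge1$ are uniformly bounded, and let $L\ge2$ bound the first derivatives. Let $\mu_0$ be uniform on a cube in $\mathcal X$. For $\phi_1,\dots,\phi_n\in\mathcal G$, write $\Phi_t=\phi_t\circ\dots\circ\phi_1$. All constants below depend only on $\alpha$, the cube and the derivative bounds.

**Lemma B.1.** *For every $\alpha>0$, there are $\delta,\eta,C>0$ and $m\in\mathbb N$ with the following property. For every multiple $n$ of $m$, all $\phi_t\in\mathcal G$ and all $y_t\in\mathbb R^d$,*
$$\mu_0\Big\{z:\ \|D\Phi_n(z)\|\ge e^{\alpha n},\ \ \#\{t\le n:|\Phi_t(z)-y_t|>\delta\}\le\eta n\Big\}\le Ce^{-\alpha n/2}.$$

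*Proof.* Choose an integer $r\ge2$ with $(\log L)/r\le\alpha/8$. Call an interval $T$ *tame* for a curve $\sigma$ if $|T|^s\sup_T|\sigma^{(s)}|\le\delta$ for $1\le s\le r$. We claim that there is a $K_r$, depending only on $r$, such that the following holds for each $m$ and all sufficiently small $\delta$. If $T$ is tame for a curve $\sigma$ in $\mathcal X$, $\phi$ is a composition of $m$ maps of $\mathcal G$, and $y\in\mathbb R^d$, then:

(a) $T$ is covered by at most $K_rL^m$ subintervals that are tame for $\phi\circ\sigma$;

(b) $\{\tau\in T:|\phi(\sigma(\tau))-y|\le\delta\}$ is covered by at most $K_rL^{m/r}$ such subintervals.

Put $\tilde\sigma=\phi\circ\sigma$. For small $\delta$ and $s\le r$, the chain rule gives
$$|T|^s|\tilde\sigma^{(s)}|\le L^m\delta+C_{m,r}\delta^2\le2L^m\delta.$$
Cutting $T$ into $\lceil2L^m\rceil$ equal parts proves (a).

For (b), cut $T$ into $\lceil(2L^m)^{1/r}\rceil$ equal parts. On each part $T'$ we have $|T'|^r|\tilde\sigma^{(r)}|\le\delta$, so $\tilde\sigma$ is within $\delta$ of its Taylor polynomial $\hat\sigma$ of degree $r-1$. The set $\{\tau\in T':|\hat\sigma(\tau)-y|^2\le4\delta^2\}$ contains the points to be covered and consists of at most $2r$ intervals $T''$. On each of them, $|\tilde\sigma-y|\le3\delta$. We apply the Landau–Kolmogorov inequality $\|\psi^{(s)}\|_\infty\le c_r(\|\psi\|_\infty+\|\psi^{(r)}\|_\infty)$ on $[0,1]$ to the rescaled $\tilde\sigma-y$. It gives $|T''|^s|\tilde\sigma^{(s)}|\le4c_r\delta$. Cutting $T''$ into $\lceil4c_r\rceil$ equal parts proves (b).

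Now choose $m$ with $\log(2K_r)/m\le\alpha/8$, then $\delta$ as above, and then $\eta$ with $m\eta\log L\le\alpha/8$. Let $\sigma$ be a unit-speed segment crossing the cube parallel to an edge. It splits into a bounded number of tame intervals. There are at most $2^{n/m}$ choices for the set of multiples $t$ of $m$ with $|\Phi_t-y_t|>\delta$. For each choice of size at most $\eta n$, apply (a) at these times and (b) at the other multiples of $m$. The points of the segment that belong to the set in the statement are then covered by at most
$$C(2K_r)^{n/m}L^{n/r}L^{m\eta n}\le Ce^{3\alpha n/8}$$
intervals that are tame for $\Phi_n\circ\sigma$.

A tame interval that contains a point with $|(\Phi_n\circ\sigma)'|\ge e^{\alpha n}/\sqrt d$ has length at most $\delta\sqrt d\,e^{-\alpha n}$. If $\|D\Phi_n(z)\|\ge e^{\alpha n}$, this derivative bound holds at $z$ in at least one of the $d$ edge directions. Fubini's theorem concludes. ∎

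**Lemma B.2.** *For every $\alpha>0$, there are $\delta,K>0$ with the following property. Let $Z\sim\mu_0$, and let $\phi_1,\dots,\phi_n\in\mathcal G$ and $y_1,\dots,y_n\in\mathbb R^d$ depend measurably on a random element $W$. Then*
$$\mathbb E\log^+\|D\Phi_n(Z)\|\le\alpha n+K\Big(1+I(Z;W)+\sum_{t\le n}\mathbb P(|\Phi_t(Z)-y_t|>\delta)\Big).$$

*Proof.* Take the constants of Lemma B.1. At the cost of a term $m\log L$, we may assume that $m$ divides $n$. We may also assume $I(Z;W)<\infty$. Let $\varrho$ be the density of $(Z,W)$ with respect to the product of its marginals, so that $\mathbb E\log^+\varrho\le I(Z;W)+1$.

Let $E$ be the event that $Z$ belongs to the set of Lemma B.1. Splitting according to whether $\varrho>e^{\alpha n/4}$ gives
$$\mathbb P(E)\le\frac{4(I(Z;W)+1)}{\alpha n}+Ce^{-\alpha n/4}.$$
By Markov's inequality,
$$\mathbb P(\|D\Phi_n(Z)\|\ge e^{\alpha n})\le\mathbb P(E)+\frac1{\eta n}\sum_{t\le n}\mathbb P(|\Phi_t(Z)-y_t|>\delta).$$
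The result follows because $\log^+\|D\Phi_n\|\le n\log L$. ∎

## C Stability of the Lyapunov exponent

Let the sampler be smooth and nondegenerate. A *factor of rank $r$* is a pair of measurable maps $\Pi(x)\in\mathbb R^{r\times d}$ and $B(x,u)\in\mathbb R^{r\times r}$ such that $\Pi\Pi^\top=\mathrm{Id}$ and
$$\Pi(\varphi(x,u))\,A(x,u)=B(x,u)\,\Pi(x)\qquad\mathrm{Leb}\otimes\nu\text{-a.e.}$$
Then $B=\Pi(\varphi)A\Pi^\top$ and $B^{-1}=\Pi A^{-1}\Pi(\varphi)^\top$ a.e. We set $B=\mathrm{Id}$ on the exceptional set. For unit vectors $e$, it follows that
$$\big|\log|Be|\big|\le N:=\max(\log L,\log\|A^{-1}\|).$$
By nondegeneracy, $\iint(N-M)_+\,dx\,d\nu\to0$ as $M\to\infty$.

The product $B_n=B(X_{n-1},U_n)\cdots B(X_0,U_1)$ satisfies $\|B_n\|\le\|J_n\|$ a.s., provided each $(X_t,U_{t+1})$ has a density with respect to $\mathrm{Leb}\otimes\nu$. The *exponent* of the factor is the growth rate of $\|B_n\|$ under the causal solution. Let $\hat P$ be the kernel of the chain
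$$(x,e)\mapsto\big(\varphi(x,U),\ B(x,U)e/|B(x,U)e|\big)$$
on $\mathcal X\times S^{r-1}$, and let $\psi(x,e)=\int\log|B(x,u)e|\,\nu(du)$.

**Lemma C.1.** *There is a factor such that $\kappa\psi\ge\lambda$ for every $\hat P$-invariant law $\kappa$.*

*Proof.* The factor $(\mathrm{Id},A)$ has exponent $\lambda$. Choose one of minimal rank $r$ with this exponent, and suppose that some invariant $\kappa$ has $\lambda':=\kappa\psi<\lambda$. By ergodic decomposition, we may assume that $\kappa$ is ergodic. Its first marginal is $\pi$. Define the subspaces
$$E(x)=\Big\{w:\ \limsup_n\tfrac1n\log|B_nw|\le\lambda'\ \text{ for }X_0=x\text{ and }\nu^{\mathbb N}\text{-a.e. input sequence}\Big\}.$$
By Birkhoff's theorem, $E(x)\ne\{0\}$ for a.e. $x$. The graph of $E$ is Borel, so measurable selection provides orthonormal bases of $E(x)$ and $E(x)^\perp$ that are measurable outside a null set.

By Fubini's theorem, $B(x,u)E(x)\subset E(\varphi(x,u))$ for $\nu$-a.e. $u$. Under the causal solution we thus have $\dim E(X_1)\ge\dim E(X_0)$, with equality by stationarity. Since $(X_0,X_1)$ has a positive density, $\dim E$ is a.e. constant. In the chosen bases, $B$ is therefore block triangular. Its block on $E$ has exponent at most $\lambda'$, so $\dim E<r$. The other diagonal block is a factor of smaller rank, so its exponent $\lambda''$ is less than $\lambda$.

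Conjugation by a constant diagonal matrix multiplies the off-diagonal block by any $\varepsilon>0$ and leaves the exponent unchanged. The exponent is at most $m^{-1}$ times the expected logarithm of the norm of the $m$-step product. Letting $\varepsilon\to0$ and then $m\to\infty$, the reverse Fatou lemma gives $\lambda\le\max(\lambda',\lambda'')$, a contradiction. ∎

**Lemma C.2.** *If the law of Lemma A.1 satisfies (2), then $\liminf_nn^{-1}\mathbb E\log\|J_n\|\ge\lambda$.*

*Proof.* By Lemma A.1(ii) and the bound on the transition density, the pairs $(X_t,U_{t+1})$ have uniformly bounded densities with respect to $\mathrm{Leb}\otimes\nu$. Take the factor of Lemma C.1 and a unit vector $e_0$, and set $e_t=B_te_0/|B_te_0|$. Let $\kappa_n$ be the average of the laws of $(X_t,e_t)$ over $t<n$. These measures are tight. Pass to a subsequence that realizes the lower limit and along which $\kappa_n\leadsto\kappa$.

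We first note that $\kappa_nF\to\kappa F$ for every bounded $F$ that is measurable in $x$ and continuous in $e$. Indeed, apply Lusin's theorem to $x\mapsto F(x,\cdot)\in C(S^{r-1})$, and then Tietze's theorem. Outside a set of $x$ of arbitrarily small Lebesgue measure, $F$ agrees with a continuous function having the same bound. This set contributes little, because the first marginals of $\kappa_n$ and $\kappa$ have uniformly bounded densities. By truncation and the bound by $N$, the convergence extends to $F=\psi$.

For bounded continuous $F$, Lemma A.1(ii) gives
$$\big|\mathbb EF(X_{t+1},e_{t+1})-\mathbb E\hat PF(X_t,e_t)\big|\le\|F\|_\infty\sqrt{v_t}.$$
The function $\hat PF$ is bounded, measurable in $x$ and continuous in $e$. Averaging over $t$ and using (2), we find $\kappa F=\kappa\hat PF$. So $\kappa$ is invariant and $\kappa\psi\ge\lambda$.

In the same way, for every $M>0$,
$$\mathbb E\log|B(X_t,U_{t+1})e_t|\ge\mathbb E\psi(X_t,e_t)-M\sqrt{v_t}-C\iint(N-M)_+\,dx\,d\nu.$$
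The left-hand sides sum to $\mathbb E\log|B_ne_0|\le\mathbb E\log\|J_n\|$. Averaging over $t<n$, letting $n\to\infty$ along the subsequence, and then letting $M\to\infty$ proves the claim. ∎
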